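\documentclass{llncs}
\usepackage{amssymb,amsmath}

\begin{document}

\title{How Many Voters Must Be Audited\\ to Catch a Manipulator?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dey, Misra, and Narahari call a group of voters a coalition of possible manipulators if the reported votes could be the result of a profitable lie by that group. We ask how far a well chosen deterministic voting rule can narrow down the search for a liar. The \emph{suspect number} of a rule is the largest number of voters who are individually possible manipulators in one election. Its \emph{audit number} is the number of voters whose true preferences must be checked, in the worst case, to be sure of exposing a member of any coalition that has manipulated.

Our main result is that, with $n$ voters and at least seven candidates, every Condorcet consistent rule has an election in which all but at most $40$ voters are possible manipulators. This is tight up to the additive constant. Weaker requirements allow much smaller audits. With at least three candidates and five voters, the least value of either number is exactly $1$ for anonymous Pareto optimal rules, and exactly $\lfloor n/3\rfloor+1$ for anonymous majoritarian rules. For majoritarian rules that need not be anonymous, we place the least audit number between $\Omega(\sqrt{n/\log n})$ and $\lceil n/4\rceil$.
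\end{abstract}

\keywords{Social choice, possible manipulators, audits, Condorcet consistency}

\section{Introduction}

A voting rule turns the rankings submitted by $n$ voters into a choice of one of $m$ candidates. The rule sees only what the voters report, and a voter may obtain a better outcome by reporting a ranking that is not her own. By the Gibbard-Satterthwaite (G-S) theorem \cite{gibbard,satterthwaite}, this can happen under every non-dictatorial rule with at least three possible outcomes.

Dey, Misra, and Narahari \cite{dmn} proposed to look for manipulation after the election. They call a set of voters a \emph{coalition of possible manipulators} if its members could have true preferences that would have elected a different candidate, one whom they all like less than the declared winner. Every coalition that really manipulated has this property, but so may many innocent ones. This paper is about how much suspicion must fall on the innocent when we are free to design the rule.

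\subsection{Related Work}

Dey et al.\ \cite{dmn} study the complexity of recognizing possible manipulators under scoring rules, maximin, Bucklin, and STV. They do not bound the number of possible manipulators. Quantitative versions of the G-S theorem, such as that of Mossel and R\'acz \cite{mr}, show that many \emph{profiles} are manipulable. Our concern is the number of \emph{voters} implicated by a single reported profile. For this quantity, the only earlier bound we know is the G-S theorem itself, which provides one voter.

The closest work in technique is on the no-show paradox. Moulin \cite{moulin88} proved that, with four candidates and enough voters, every Condorcet consistent rule sometimes rewards abstention; see also \cite{bgp}. Sanver and Zwicker \cite{sz} and Peters \cite{peters} showed that such a rule also sometimes rewards a voter for reversing her ranking, and Xia \cite{xia} bounded the likelihood of these paradoxes. We borrow two devices from this literature: padding a profile with opposite votes, and following the winner along a chain of changes until it disagrees with a Condorcet winner. Those proofs choose which vote to change next. We can change only the vote of a voter who is above suspicion, and the rule decides who that is.

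Fotakis, Tzamos, and Zampetakis \cite{ftz} study mechanisms that verify a few selected agents. Their agents have cardinal valuations, their voting mechanisms are randomized and approximate the social welfare, and an exposed liar is simply ignored. We consider deterministic ordinal rules and require that a liar be exposed with certainty. Post-election audits \cite{stark} and the auditability index of Grigoryan and M\"oller \cite{gm} address a different threat, namely that the rule was applied incorrectly to the reports.

\subsection{Motivation}

Suppose an authority can learn the true preference of a voter through a costly inquiry. Having seen the votes, it wants to question a few voters chosen so that, if a coalition has manipulated, at least one of them is found to have lied. If they all turn out to be truthful, the authority has a proof that no coalition manipulated. A large fine for lying then deters every coalition, although most voters are never examined.

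Every voter who is a possible manipulator on her own has to be questioned. Hence a rule is of little use to the authority if it can put nearly everyone under suspicion, however quickly the suspects can be computed. At the other extreme, if one inquiry always suffices, then an authority that knows that a manipulation took place can name a liar from the votes alone. We show that both extremes occur.

\subsection{Contributions}

We associate two quantities with a voting rule $r$.
\begin{itemize}
\item The \emph{suspect number} $\sigma(r)$ is the largest number of individual possible manipulators in one election [Definition~\ref{def:suspect}].
\item The \emph{audit number} $\tau(r)$ is the number of inquiries needed in the worst case against coalitions of any size [Definition~\ref{def:audit}]. We always have $\sigma(r)\le\tau(r)$.
\end{itemize}
We prove the following for $m\ge3$ candidates and $n\ge2$ voters.
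\begin{itemize}
\item If $m\ge7$, every Condorcet consistent rule has $\sigma(r)\ge n-40$ [Theorem~\ref{thm:condorcet}]. No other assumption on the rule is needed. Some Condorcet consistent rule has $\tau(r)\le n-1$, and the lower bound does not extend to $m=3$ [Proposition~\ref{prop:upper}].
\item Some anonymous Pareto optimal rule has audit number one. More generally, if an anonymous rule must elect any candidate ranked first by all but at most $t<n/2$ voters, then the best suspect and audit numbers are $\Theta(t+1)$ [Theorem~\ref{thm:quota}].
\item For anonymous majoritarian rules with $n\ge5$, the best suspect and audit numbers are both exactly $\lfloor n/3\rfloor+1$ [Theorem~\ref{thm:third}].
\item Without anonymity, a majoritarian rule can have audit number at most $\lceil n/4\rceil$, and must have audit number $\Omega(\sqrt{n/\log n})$ [Theorem~\ref{thm:general}]. We do not close this gap.
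\end{itemize}
Table~\ref{tab:results} collects the bounds.

\begin{table}[htbp]
\centering
{\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
Class of rules & Every rule has & Some rule has\\\hline\hline
Condorcet consistent ($m\ge7$) & $\sigma\ge n-40$ & $\tau\le n-1$\\\hline
Anonymous, Pareto optimal & $\sigma\ge1$ & $\tau\le1$\\\hline
Anonymous, $t$-unanimous & $\sigma\ge\lfloor t/4\rfloor+1$ & $\tau\le t+1$\\\hline
Anonymous, majoritarian ($n\ge5$) & $\sigma\ge\lfloor n/3\rfloor+1$ & $\tau\le\lfloor n/3\rfloor+1$\\\hline
Majoritarian & $\tau=\Omega(\sqrt{n/\log n})$ & $\tau\le\lceil n/4\rceil$\\\hline
\end{tabular}}
\medskip
\caption{Suspect number $\sigma$ and audit number $\tau$, for $m\ge3$ and $n\ge2$.}
\label{tab:results}
\end{table}

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:form} defines the two quantities. Section~\ref{sec:results} proves the bounds, and Section~\ref{sec:con} lists what remains open.

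\section{Preliminaries}\label{sec:prelim}

We fix a set $\mathcal V$ of $n\ge2$ voters and a set $\mathcal C$ of $m\ge3$ candidates. A \emph{vote} is a linear order on $\mathcal C$, and a \emph{profile} assigns a vote to each voter. A \emph{voting rule} $r$ maps each profile to one candidate, so any tie breaking is part of the rule. The \emph{margin} $D(u,v)$ in a profile is the number of voters ranking $u$ above $v$ minus the number ranking $v$ above $u$. We say that $u$ \emph{beats} $v$ if $D(u,v)>0$. A \emph{Condorcet winner} beats every other candidate. We use the following properties of a rule.
\begin{itemize}
\item \textbf{Anonymous:} permuting the votes among the voters does not change the winner.
\item \textbf{Pareto optimal:} no candidate is ranked above the winner by all voters.
\item \textbf{$t$-unanimous,} for an integer $0\le t<n/2$: a candidate ranked first by at least $n-t$ voters wins. Every Pareto optimal rule is $0$-unanimous.
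\item \textbf{Majoritarian:} a candidate ranked first by more than $n/2$ voters wins.
\item \textbf{Condorcet consistent:} a Condorcet winner wins whenever there is one.
\end{itemize}

We rely on two published results. The G-S theorem \cite{gibbard,satterthwaite} states that, if a rule on at least three candidates is onto and no single voter can ever gain by misreporting, then it always elects the first choice of one fixed voter. Kakutani's theorem \cite{kakutani} states that, if $K\subseteq\mathbb R^d$ is nonempty, compact, and convex, and $F$ has a closed graph and assigns a nonempty convex subset of $K$ to each point of $K$, then $\mu\in F(\mu)$ for some $\mu\in K$.

\section{Problem Formulation}\label{sec:form}

We adopt the model of \cite{dmn}. At most one coalition lies, each of its members gains from the joint lie, and all other voters are truthful.

\begin{definition}[Dey et al.\ \cite{dmn}]\label{def:cpm}
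Let $P$ be a profile with winner $x=r(P)$. A set $M\subseteq\mathcal V$ is a \emph{coalition of possible manipulators} at $P$ if some profile $P'$ agrees with $P$ outside $M$, has a winner $y\ne x$, and has every member of $M$ ranking $x$ above $y$.
\end{definition}

Here $P$ is the reported profile and $P'$ is a possible true profile.

\begin{definition}[Suspect Number]\label{def:suspect}
A voter $v$ is a \emph{suspect} at $P$ if $\{v\}$ is a coalition of possible manipulators at $P$. The suspect number $\sigma(r)$ is the maximum, over all profiles, of the number of suspects.
\end{definition}

\begin{definition}[Audit Number]\label{def:audit}
An \emph{audit set} for $P$ is a set of voters that meets every coalition of possible manipulators at $P$. The audit number $\tau(r)$ is the least $s$ such that every profile has an audit set of size at most $s$.
\end{definition}

\subsection{Discussion}

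Every audit set contains every suspect, so $\sigma(r)\le\tau(r)$. It is therefore best to prove lower bounds for $\sigma$ and upper bounds for $\tau$. We have $\sigma(r)=0$ exactly when no single voter can ever gain by misreporting.

Say that $P'$ \emph{explains} $P$ if $r(P')\ne r(P)$ and every voter whose vote differs in the two profiles ranks $r(P)$ above $r(P')$ in $P'$. In that case these voters form a coalition of possible manipulators at $P$. Conversely, the profile $P'$ in Definition~\ref{def:cpm} explains $P$ and differs from it only within $M$. This gives the following statement, which says that an audit set always contains a voter who actually lied.

\begin{proposition}\label{prop:explain}
A set $T$ is an audit set for $P$ if and only if no profile that agrees with $P$ on $T$ explains $P$.
\end{proposition}

We also record two immediate consequences of Definition~\ref{def:suspect}.

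\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item[(a)] If the vote of a voter who is not a suspect is replaced by any vote $\succ$, then the new winner either equals the old winner or is above it in $\succ$.
\item[(b)] Under an anonymous rule, a voter who casts the same vote as a suspect is a suspect.
\end{enumerate}
\end{proposition}

\section{Results}\label{sec:results}

We treat Condorcet consistent rules first, then anonymous rules, and finally majoritarian rules without anonymity.

\subsection{Condorcet Consistent Rules}

We use profiles in which almost all voters cast one of two opposite votes. If enough voters are above suspicion, Proposition~\ref{prop:basic}(a) lets us replace one of these votes while keeping some control of the winner. We cannot choose which of the two votes is removed, so the margins drift unpredictably. To absorb the drift, we arrange the candidates in mirrored pairs, so that a drift in either direction helps one member of each pair.

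Let $m\ge7$. Fix seven candidates and the vote
\[
\lambda:\quad c\succ b\succ a\succ x\succ a'\succ b'\succ c',
\]
and let $\bar\lambda$ be the opposite order of the seven. Any further candidates are placed at the bottom of every vote in a fixed order, so each of the seven beats all of them. We group the seven into four \emph{layers}, listed from the innermost to the outermost:
\[
X=\{x\},\qquad A=\{a,a'\},\qquad B=\{b,b'\},\qquad C=\{c,c'\}.
\]
Let $\pi$ be an order of the layers, written from best to worst. The vote $\pi^+$ ranks the layers according to $\pi$ and puts the unprimed candidate first within each pair. The vote $\pi^-$ does the same but puts the primed candidate first. Voters who cast $\lambda$ or $\bar\lambda$ are \emph{padding voters}, and voters who cast some $\pi^+$ or $\pi^-$ are \emph{core voters}.

Let $j$ be the number of votes $\lambda$ minus the number of votes $\bar\lambda$, and let $j_0=n\bmod 2$. A profile is \emph{layered} if it has only padding and core voters, and the number of core votes with sign $+$ minus the number with sign $-$ is $j-j_0$. For distinct layers $Y,Z$, let $H(Y,Z)$ be the margin of $Y$ over $Z$ among the core voters. For $Y\in\{A,B,C\}$, put
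\[
d_Y=\max_{I\text{ inside }Y}H(I,Y),\qquad
e_Y=\min_{O\text{ outside }Y}H(Y,O),
\]
where $I$ ranges over the layers listed before $Y$, $O$ ranges over those listed after $Y$, and $e_C=\infty$.

\begin{lemma}\label{lem:cw}
If a layered profile satisfies $\max(d_Y,0)<|j|<e_Y$, then it has a Condorcet winner in $Y$.
\end{lemma}

\begin{proof}
Write $Y=\{y,y'\}$. We have $D(y,y')=j+(j-j_0)=2j-j_0$, which is positive if $j>0$ and negative if $j<0$. Let $u=y$ if $j>0$ and $u=y'$ if $j<0$. Then $u$ beats the other member of $Y$.

The more frequent of $\lambda,\bar\lambda$ ranks $u$ above every candidate $v$ of a layer $I$ inside $Y$. Hence $D(u,v)=|j|-H(I,Y)\ge|j|-d_Y>0$. If $v$ belongs to a layer $O$ outside $Y$, then $D(u,v)\ge H(Y,O)-|j|\ge e_Y-|j|>0$.
\qed\end{proof}

A \emph{$\pi$-step} replaces either one vote $\bar\lambda$ by $\pi^+$, or one vote $\lambda$ by $\pi^-$. It keeps the profile layered and changes $j$ by $\pm1$. Its effect on $H$ is the same in both cases, namely that of adding the order $\pi$. The next lemma produces a Condorcet winner whichever way $j$ moves.

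\begin{lemma}\label{lem:window}
Let $Y\in\{A,B,C\}$, and consider a sequence of at least two layered profiles, each obtained from the previous one by a step. Suppose that $d_Y\le0$ in the last two profiles. If $Y\ne C$, suppose also that $|j|\le d_Y$ in the first profile and that $e_Y\ge\max(d_Y,0)+3$ throughout. Then some profile of the sequence has a Condorcet winner in $Y$.
\end{lemma}

\begin{proof}
Let $g=|j|-\max(d_Y,0)$. Since $j$ cannot be zero in two consecutive profiles, $g>0$ in one of the last two. Consider the first profile with $g>0$. If $Y=C$, Lemma~\ref{lem:cw} applies to it. Otherwise it is not the first profile of the sequence. A step changes each of $|j|$ and $d_Y$ by at most one, so this profile has $g\le2$. Thus $|j|\le\max(d_Y,0)+2<e_Y$, and Lemma~\ref{lem:cw} applies again.
\qed\end{proof}

\begin{theorem}\label{thm:condorcet}
If $m\ge7$, then every Condorcet consistent rule $r$ has $\sigma(r)\ge n-40$.
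\end{theorem}

\begin{proof}
Suppose not. Then $n\ge41$, and at every profile at least $41$ voters are not suspects. In a layered profile with at most $40$ core voters, some padding voter is therefore not a suspect. We perform every step on such a voter. By Proposition~\ref{prop:basic}(a),
\begin{equation}\label{eq:up}
\text{in a $\pi$-step, the winner's layer stays the same or moves up in $\pi$.}
\end{equation}
We start with $20$ core voters and never take more than $21$ steps from the start, so a suitable voter is always available.

The starting profile $P$ has eleven core voters with order $XABC$, seven with order $ABCX$, and two with order $BCAX$. Any ten of them get the sign $+$ and the other ten get the sign $-$. The remaining voters are divided between $\lambda$ and $\bar\lambda$ so that $j=j_0$. Obtain $Q$ from $P$ by five $CBXA$-steps, and obtain $R$ from $Q$ by seven $CXBA$-steps. The values of $H$ are as follows.
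\[
\begin{array}{c|cccccc}
 &\ H(X,A)\ &\ H(X,B)\ &\ H(X,C)\ &\ H(A,B)\ &\ H(A,C)\ &\ H(B,C)\\\hline
P\ &2&2&2&16&16&20\\
Q\ &7&-3&-3&11&11&15\\
R\ &14&4&-10&4&4&8
\end{array}
\]
In $P$ every margin of $x$ is at least $2-j_0>0$, so $r(P)=x$. By (\ref{eq:up}), $r(Q)\in X\cup B\cup C$. Note also that $|j|\le6$ in $Q$.

\smallskip\noindent\emph{Case 1: $r(Q)\in B\cup C$.}
Perform eight $CBAX$-steps from $Q$. By (\ref{eq:up}), the winner remains in $B\cup C$. After $i$ of these steps, for $0\le i\le8$, we have $d_A=7-i$ and $e_A=11-i$. By Lemma~\ref{lem:window}, one of these profiles has a Condorcet winner in $A$. This is a contradiction.

\smallskip
Hence $r(Q)=x$. By (\ref{eq:up}), the winner lies in $X\cup C$ all the way from $Q$ to $R$.

\smallskip\noindent\emph{Case 2: $r(R)\in C$.}
Perform five $CBXA$-steps from $R$. The winner remains in $C$. Consider the twelve steps that begin at $Q$ and pass through $R$. After $i$ of them, for $0\le i\le12$, we have
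\[
H(X,B)=\min(i-3,\,11-i),\qquad H(A,B)=11-i,\qquad H(B,C)=15-i.
\]
Thus $d_B=11-i$ and $e_B=15-i$. By Lemma~\ref{lem:window}, one of these profiles has a Condorcet winner in $B$. All their winners are in $X\cup C$, a contradiction.

\smallskip\noindent\emph{Case 3: $r(R)=x$.}
Perform nine $XCBA$-steps from $R$. The winner remains $x$. After $i$ of these steps we have $d_C=\max(i-10,\,4-i,\,8-i)$, which is $0$ for $i=8$ and $-1$ for $i=9$. By Lemma~\ref{lem:window}, one of these profiles has a Condorcet winner in $C$, a contradiction.

\smallskip
The three cases take $13$, $17$, and $21$ steps from $P$, as required.
\qed\end{proof}

The theorem applies, for example, to maximin and Copeland with any tie breaking. We next show that one voter can always be spared, and that some restriction on $m$ is necessary.

\begin{proposition}\label{prop:upper}
For all $m$ and $n$, some Condorcet consistent rule has $\tau(r)\le n-1$. For $m=3$ and odd $n$, some Condorcet consistent rule has $\tau(r)\le(n+1)/2$.
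\end{proposition}

\begin{proof}
Fix a voter $v$. Let $W$ be the set of candidates who would be the Condorcet winner if $v$ ranked them first, or $W=\mathcal C$ if there is no such candidate. Elect the member of $W$ that $v$ ranks highest. A Condorcet winner $y$ belongs to $W$. A candidate that $v$ ranks above $y$ does not, because moving it to the top leaves its defeat by $y$ unchanged. So the rule is Condorcet consistent. Since $W$ does not depend on the vote of $v$, she is never a suspect, and $\mathcal V\setminus\{v\}$ is always an audit set.

Now let $\mathcal C=\{a,b,c\}$ and let $n$ be odd. Elect the Condorcet winner if there is one, and $c$ otherwise. We use Proposition~\ref{prop:explain} and the fact that, if $P'$ explains $P$, the margin of $r(P)$ over $r(P')$ is at least as large in $P'$ as in $P$.

If $a$ wins in $P$, audit $(n+1)/2$ voters who rank $a$ above $b$. In an explanation that agrees with them, $b$ is beaten and cannot win. Neither can $c$, since $a$ would then be the Condorcet winner. The case of $b$ is symmetric. If $c$ wins in $P$, the winner of an explanation is a Condorcet winner there, and so it beats $c$ in $P$. Thus $P$ has no explanation unless it has a majority cycle, say $a$ beats $c$, $c$ beats $b$, and $b$ beats $a$. Then only $a$ can win in an explanation, and auditing $(n+1)/2$ voters who rank $b$ above $a$ excludes this.
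\qed\end{proof}

\subsection{Anonymous Rules}

All remaining upper bounds come from one construction. Fix a priority order on the candidates and a family of nonempty sets of voters, called \emph{juries}. A candidate \emph{qualifies} if all members of some jury rank it first. If nobody qualifies, we elect the candidate of highest priority among those ranked first by at least one voter. Otherwise we proceed in one of two ways.
\begin{itemize}
\item The \textbf{priority rule} elects the qualifier of highest priority.
\item The \textbf{runoff rule} is defined when no three juries are pairwise disjoint, so that at most two candidates qualify. A sole qualifier wins. Two qualifiers are compared by pairwise majority among all voters, with a tie broken by priority.
\end{itemize}
Both rules elect some voter's first choice and are therefore Pareto optimal. The runoff rule is majoritarian if every set of more than $n/2$ voters contains a jury.

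Special cases are familiar. When every single voter is a jury, the priority rule is the leftmost-peak rule, one of the generalized medians of Moulin \cite{moulin80}. For three candidates, the runoff rule used in Theorem~\ref{thm:third} is, up to ties, the known rule that eliminates all candidates of below-average plurality score. The same quota appears in Durand's analysis of the resistance of instant runoff to manipulation \cite{durand}.

\begin{lemma}\label{lem:jury}
If all juries have size $s\ge1$, then the priority rule and the runoff rule have audit number at most $s$.
\end{lemma}

\begin{proof}
Let $x=r(P)$. If $x$ qualifies, let $T$ be a jury that ranks $x$ first. Otherwise let $T$ consist of one voter who ranks $x$ first. Suppose that $P'$ agrees with $P$ on $T$ and explains $P$, and let $y=r(P')$. Every changed vote ranks $x$ above $y$ in $P'$. So every voter who ranks $y$ first in $P'$ also does so in $P$, and $D(x,y)$ is at least as large in $P'$ as in $P$.

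Suppose $x$ qualifies in $P$. Then it qualifies in $P'$. Hence the winner $y$ qualifies in $P'$, and therefore also in $P$. Since $x$ was chosen over $y$ in $P$, by priority or in the runoff, it is also chosen over $y$ in $P'$. This is a contradiction.

Suppose instead that nobody qualifies in $P$. Then $y$ does not qualify in $P'$, so it wins there as the first choice of highest priority. But $y$ is then a first choice in $P$ too, so $x$ has higher priority than $y$. As $x$ is still a first choice in $P'$, this is again a contradiction. By Proposition~\ref{prop:explain}, $T$ is an audit set.
\qed\end{proof}

\begin{theorem}\label{thm:quota}
Let $0\le t<n/2$. Some anonymous, Pareto optimal, $t$-unanimous rule has $\tau(r)\le t+1$. Every anonymous $t$-unanimous rule has $\sigma(r)\ge\lfloor t/4\rfloor+1$. In particular, the least suspect number and the least audit number of an anonymous Pareto optimal rule are both $1$.
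\end{theorem}

\begin{proof}
Take the priority rule whose juries are all sets of $t+1$ voters. A candidate with at least $n-t\ge t+1$ first places is the only qualifier. So the rule is $t$-unanimous, and Lemma~\ref{lem:jury} gives the upper bound.

For the lower bound, let $s=\lfloor t/4\rfloor$ and suppose $\sigma(r)\le s$. Fix candidates $a,b,c$, and consider the six votes that rank these three on top and the others below in a fixed order. Assign each of the six votes permanently to $s$ voters. The other $n-6s\ge2$ voters are \emph{free}, and each may cast any of the six. By Proposition~\ref{prop:basic}(b), a free suspect would give $s+1$ suspects. Hence no free voter can gain by misreporting within these six votes.

When all free voters rank $a$ first, it has $n-4s\ge n-t$ first places and wins. The same holds for $b$ and $c$. No other candidate ever wins. Otherwise, changing the free votes one at a time to votes with $a$ on top would at some point move the winner into $\{a,b,c\}$, and that change would be a profitable misreport. By the G-S theorem, some free voter is a dictator of the restricted rule. This contradicts anonymity.
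\qed\end{proof}

For majoritarian rules we can find the exact value. Fix candidates $c_0,c_1,c_2$, with indices modulo $3$. The vote of \emph{type $k$} is
\[
c_k\succ c_{k+1}\succ c_{k+2}\succ\cdots,
\]
where the remaining candidates follow in a fixed order. Let $E_k=\mathcal C\setminus\{c_k,c_{k-1}\}$. The sets $E_0,E_1,E_2$ cover $\mathcal C$, and
\begin{equation}\label{eq:types}
\text{votes of types $k$ and $k-1$ rank both $c_k$ and $c_{k-1}$ above all of $E_k$.}
\end{equation}
Partition the voters into sets $V_0,V_1,V_2$, each of size $\lfloor n/3\rfloor$ or $\lceil n/3\rceil$. For $S\subseteq\mathcal V$, let $P(S)$ be the profile in which a voter of $V_k$ has type $k+1$ if she is in $S$, and type $k$ otherwise.

\begin{theorem}\label{thm:third}
Let $n\ge5$. Every anonymous majoritarian rule has $\sigma(r)\ge\lfloor n/3\rfloor+1$. Some anonymous, Pareto optimal, majoritarian rule has $\tau(r)\le\lfloor n/3\rfloor+1$.
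\end{theorem}

\begin{proof}
For the upper bound, let the juries be all sets of $\lfloor n/3\rfloor+1$ voters. No three are pairwise disjoint, and every majority contains one. Apply Lemma~\ref{lem:jury} to the runoff rule.

For the lower bound, choose $k$ with $r(P(\emptyset))\in E_k$. Starting from $P(\emptyset)$, change the voters of $V_{k-1}$ to type $k$ one at a time. At the end, at least $n-\lceil n/3\rceil>n/2$ voters have type $k$, so $c_k$ wins. Consider the first change that takes the winner out of $E_k$. By (\ref{eq:types}), the changed voter is a suspect at the resulting profile, with type $k-1$ as her possible true vote. By Proposition~\ref{prop:basic}(b), so are all voters of $V_k$. This gives at least $\lfloor n/3\rfloor+1$ suspects.
\qed\end{proof}

\subsection{Majoritarian Rules without Anonymity}

Without anonymity, one suspect no longer implicates other voters, and the audit set may change arbitrarily from one profile to the next. We look for three audits, made at three different profiles, that together exclude every candidate from winning at a fourth.

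Let $r$ be majoritarian with $\tau(r)\le s$, where $s\ge1$. Fix an audit set of size at most $s$ for every profile. Call $S$ a \emph{$k$-shift} if $S\subseteq V_{k-1}\cup V_k$ and more than $n/2$ voters have type $k$ in $P(S)$. In that case $r(P(S))=c_k$. The \emph{certificate} of $S$ is the pair $(T,U)$, where $T$ is the audit set of $P(S)$ and $U=T\cap S$.

Let $\mathcal A_k$ be the set of certificates of $k$-shifts, so that $|\mathcal A_k|\le(2n+1)^s$. A member of $\mathcal A_k$ \emph{tolerates} a set $Z\subseteq V_k$ if it is the certificate of some $k$-shift containing $Z$. It then tolerates every subset of $Z$.

\begin{lemma}\label{lem:triple}
There are no certificates $(T_k,U_k)\in\mathcal A_k$, for $k=0,1,2$, such that
\begin{enumerate}
\item[(i)] $U_k\cap T_l=\emptyset$ whenever $k\ne l$, and
\item[(ii)] $(T_k,U_k)$ tolerates $U_{k+1}\cap V_k$ for every $k$.
\end{enumerate}
\end{lemma}

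\begin{proof}
Suppose there are. Let $U=U_0\cup U_1\cup U_2$, and choose $k$ with $r(P(U))\in E_k$. By (ii), some $k$-shift $S\supseteq U_{k+1}\cap V_k$ has certificate $(T_k,U_k)$. By (i), we have $U\cap T_k=U_k=S\cap T_k$. So $P(U)$ and $P(S)$ agree on $T_k$.

Consider a voter of type $k+1$ in $P(U)$. She is either in $V_{k+1}$, which is disjoint from $S$, or in $U\cap V_k$. The latter set is contained in $S$, because $U_{k-1}$ is disjoint from $V_k$ and $S$ contains both $U_k$ and $U_{k+1}\cap V_k$. In either case she has type $k+1$ in $P(S)$ too.

Thus every voter whose vote differs in the two profiles has type $k$ or $k-1$ in $P(U)$. By (\ref{eq:types}), $P(U)$ explains $P(S)$. This contradicts Proposition~\ref{prop:explain}.
\qed\end{proof}

The next proof combines Kakutani's theorem with the counting argument known in learning theory as Occam's razor \cite{behw}.

\begin{lemma}\label{lem:fixed}
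Let $L=\lceil 6s\ln(2n+1)\rceil$. If $\lceil n/3\rceil+sL+72s^2<n/2$, then there are certificates satisfying (i) and (ii).
\end{lemma}

\begin{proof}
Let $\theta=1/(24s)$. Each $\mathcal A_k$ is nonempty, since $V_{k-1}$ is a $k$-shift. Consider a triple $\mu=(\mu_0,\mu_1,\mu_2)$, where $\mu_k$ is a probability distribution on $\mathcal A_k$. Define the weight of a voter $v$ by
\[
w_\mu(v)=\sum_{k=0}^{2}\ \Pr_{(T,U)\sim\mu_k}[v\in T].
\]
The weights sum to at most $3s$. For $\gamma'=(T',U')\in\mathcal A_{k+1}$, put
\[
Z_\mu(\gamma')=\{v\in U'\cap V_k: w_\mu(v)<2\theta\}.
\]
Call $\gamma=(T,U)\in\mathcal A_k$ \emph{good for $\mu$} if
\begin{enumerate}
\item[(a)] $w_\mu\le\theta$ on $U\cap V_{k-1}$ and $w_\mu\le2\theta$ on $U\cap V_k$, and
\item[(b)] $\gamma$ tolerates $Z_\mu(\gamma')$ with probability at least $5/6$ when $\gamma'\sim\mu_{k+1}$.
\end{enumerate}

\smallskip\noindent\emph{Good certificates exist.}
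Fix $\mu$ and $k$. Draw $\gamma'_1,\dots,\gamma'_L$ independently from $\mu_{k+1}$. A member of $\mathcal A_k$ that violates (b) tolerates all the sets $Z_\mu(\gamma'_i)$ with probability at most $(5/6)^L<(2n+1)^{-s}$. So we can fix draws for which no violator of (b) tolerates them all. Let
\[
S=\{v\in V_{k-1}:w_\mu(v)\le\theta\}\ \cup\ \bigcup_{i=1}^L Z_\mu(\gamma'_i).
\]
The voters not of type $k$ in $P(S)$ are those of $V_{k+1}$, at most $sL$ voters of $V_k$, and at most $3s/\theta=72s^2$ voters of $V_{k-1}$. By hypothesis, $S$ is a $k$-shift. Its certificate satisfies (a) by construction. It tolerates every $Z_\mu(\gamma'_i)$, so it also satisfies (b).

\smallskip\noindent\emph{A fixed point exists.}
Let $F(\mu)$ be the set of triples of distributions supported on certificates that are good for $\mu$. This set is nonempty and convex. As there are finitely many certificates, $F$ has a closed graph provided that, for each $\gamma\in\mathcal A_k$, the set of $\mu$ for which $\gamma$ is good is closed.

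Suppose that $\mu^i\to\mu$ and that $\gamma$ is good for every $\mu^i$. Condition (a) passes to the limit by continuity. The inequality defining $Z_\mu$ is strict, so for large $i$ we have $Z_\mu(\gamma')\subseteq Z_{\mu^i}(\gamma')$ for all $\gamma'$. Hence the set of $\gamma'$ such that $\gamma$ tolerates $Z_\mu(\gamma')$ has probability at least $5/6$ under $\mu^i_{k+1}$ for large $i$, and therefore also under $\mu_{k+1}$. So (b) passes to the limit too. Kakutani's theorem now gives $\mu\in F(\mu)$.

\smallskip\noindent\emph{Sampling from the fixed point.}
Draw $\gamma_k=(T_k,U_k)$ from $\mu_k$, independently for $k=0,1,2$. All three are good for $\mu$. Condition (a) for $\gamma_{k+1}$ gives $Z_\mu(\gamma_{k+1})=U_{k+1}\cap V_k$. So by (b), condition (ii) fails with probability at most $3\cdot\frac16$.

Given $\gamma_k$, each of the at most $s$ voters of $U_k$ has weight at most $2\theta$. She therefore lies in some $T_l$ with $l\ne k$ with probability at most $2\theta$. So (i) fails with probability at most $3s\cdot2\theta=\frac14$. Both conditions hold with probability at least $\frac14$.
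\qed\end{proof}

\begin{theorem}\label{thm:general}
Every majoritarian rule has $\tau(r)=\Omega(\sqrt{n/\log n})$, with an absolute implied constant. Some Pareto optimal majoritarian rule has $\tau(r)\le\lceil n/4\rceil$.
\end{theorem}

\begin{proof}
Let $s=\max(\tau(r),1)$. By Lemmas~\ref{lem:triple} and~\ref{lem:fixed}, we have $\lceil n/3\rceil+sL+72s^2\ge n/2$. This implies $s^2\,(6\ln(2n+1)+74)\ge n/6$, and the lower bound follows.

For the upper bound, let $q=\lceil n/4\rceil$. Form two disjoint districts of at most $2q-1$ voters each, together containing $\min(n,4q-2)$ voters. The juries are the sets of $q$ voters that lie within one district. Two juries in the same district intersect, so no three juries are pairwise disjoint. A set containing no jury has at most
\[
2(q-1)+\max(0,\,n-4q+2)=\max(2q-2,\,n-2q)\le n/2
\]
voters. Hence the runoff rule is majoritarian, and Lemma~\ref{lem:jury} gives $\tau(r)\le q$.
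\qed\end{proof}

\section{Conclusion}\label{sec:con}

How precisely a manipulator can be located depends on what the rule promises to majorities. Among anonymous rules, Pareto optimality is compatible with a single inquiry, while respecting a majority of first places requires questioning just over a third of the voters. With seven or more candidates, respecting Condorcet winners forces an election in which all but a constant number of voters are suspects.

The main question we leave open is whether every majoritarian rule has audit number $\Omega(n)$, and in particular whether the two-district rule is optimal. Our lower bound for that class concerns $\tau$ only and says nothing about $\sigma$. We also do not know whether a bound of the form $n-O(1)$ holds for Condorcet consistent rules with four, five, or six candidates.

\end{document}
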